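\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definitn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A Sharp Mean-Rank Test for Stabilizing Linear Systems over Arbitrary i.i.d.\ MIMO Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear plant controlled through an i.i.d.\ MIMO fading channel with random access, when the controller observes the plant state and the current channel. No structure is imposed on the plant or on the fading law. We prove a Hautus-type test. For any $\eta\ge2$ for which the noise has a finite $\eta$-th moment, the $\eta$-th moment of the state can be kept bounded if, on every unstable invariant subspace of the transposed plant matrix, the mean rank of the channel exceeds the sum of $1-|\lambda|^{-\eta}$ over the eigenvalues $\lambda$ of that subspace. For $\eta=2$, the test guarantees a unique solution of the Riccati equation of the average-cost problem. We also prove a necessary condition for $\eta=2$, under nondegenerate noise, in terms of the eigenvalues and the distribution of the same ranks. When access is independent of fading, the two conditions confine the critical access probability to $[1-e^{-\gamma},\gamma]$ for an explicit $\gamma$, so they agree to first order under fast sampling. The lower endpoint is exact if the range of the channel does not fade, which gives a closed form for multi-input packet-drop control. The conditions are sharp in two senses. For plants with distinct nonzero real eigenvalues, and for every $\eta\ge2$, the bound behind the test equals the worst growth rate among channels with the same ranks. For every fading law and every nonzero real spectrum, we determine exactly when all plants, and when some plant, with that spectrum can be stabilized in mean square. The main tool is a sharp eigenvalue inequality for operators on normed spaces.
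\end{abstract}

\begin{IEEEkeywords}
Networked control, MIMO fading channels, random access, Hautus test, modified Riccati equation, moment stabilizability.
\end{IEEEkeywords}

\section{Introduction}

When a controller reaches its actuator through a multi-antenna wireless link, the directions in which it can move the plant change from slot to slot. In some slots it has no access to the link at all. The first design question is whether a controller with finite cost exists. Over a wired link, the Hautus test answers this question by checking that the input reaches each unstable mode. Over a fading link, the modes also compete for a limited number of randomly oriented spatial dimensions, and a test has to account for this competition.

The best understood case is the packet-drop channel. There the optimal controller is governed by a modified Riccati equation, which is solvable above a critical arrival probability \cite{sinopoli,schenato}. These works bound the critical value below by $1-\max_i|\lambda_i|^{-2}$ and above by $1-\prod_i|\lambda_i|^{-2}$, where the $\lambda_i$ are the unstable eigenvalues. The bounds are attained for invertible and rank-one input matrices, respectively. In other cases the critical value is computed from matrix inequalities.

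Closed-form conditions are also known for fading that the controller does not observe, both for a single input \cite{elia} and for several inputs with resource allocation or transceiver design \cite{xiao,chen}. Data-rate theorems give related conditions for digital links \cite{minero}, including conditions indexed by invariant subspaces \cite{matveev}. For scalar plants, control capacity covers moments of every order \cite{ranade}. None of these results treats a random input subspace that the controller observes and cannot redesign.

For an observed channel with finitely many states, jump linear system theory gives a numerical mean-square test \cite{costa}; see \cite{tang} for a recent use of coupled Riccati equations with predicted channels. Cai and Lau \cite{cailau} derived the Riccati equation for Gaussian MIMO fading with random access and proposed an online algorithm for solving it. They gave a norm condition for solvability, which depends on the choice of state coordinates. They also asserted that almost sure controllability suffices; Section \ref{sec:ex} shows that it does not. The closest exact result is that of Arya, Chiu and Ranade \cite{arya}. It covers the second moment, a symmetric plant matrix, and one uniformly distributed input direction.

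This paper gives coordinate-free conditions for arbitrary plants and arbitrary i.i.d.\ fading. The contributions are as follows.
\begin{itemize}
\item \textbf{Mean-Rank Test for All Moments $\eta\ge2$:} Each unstable eigenvalue $\lambda$ demands $1-|\lambda|^{-\eta}$ spatial dimensions per slot. The plant is stabilizable if the mean rank of the channel exceeds the total demand on every unstable invariant subspace (Theorem \ref{thm:suff}). No other feature of the fading law enters.
\item \textbf{Necessary Condition and Critical Access Probability:} A determinant condition is necessary in mean square, and it is also sufficient when the channel ranges are nested (Theorem \ref{thm:nec}). For access independent of fading, this determines the critical access probability exactly for packet-drop channels with any input matrix. It also determines it to first order in the sampling period for every fading law (Corollary \ref{cor:pc}).
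\item \textbf{Sharpness:} For plants with distinct nonzero real eigenvalues, no better growth bound can be deduced from the ranks (Theorem \ref{thm:law}). For each fading law, we find the largest and the infimal mean-square growth rate over all plants with a given nonzero real spectrum (Theorem \ref{thm:plant}).
\end{itemize}
For one fixed plant and one fixed fading law, a gap can remain between the two conditions. Theorem \ref{thm:plant} shows that the eigenvalues and the fading law alone cannot close it.

\textsl{Notation}: $|x|$ is the Euclidean norm, and $\|x\|$ denotes other norms. The range of a matrix $G$ is $\ran G$, and $\preceq$ is the semidefinite order. Eigenvalues are counted with algebraic multiplicity. The rank of a seminorm is the codimension of its kernel. We write $t_+=\max(t,0)$.

\section{System Model}

We use the model of \cite{cailau}, with the Gaussian assumption on the fading removed.

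\subsection{Dynamic Plant Model}

\begin{assumption}\label{as:plant}
\emph{(Plant)} The state obeys $x_{k+1}=Ax_k+B\tilde u_k+w_k$, where $A\in\R^{S\times S}$, $B\in\R^{S\times N_r}$, and $x_0$ is deterministic. The noise $w_k$ is i.i.d.\ with zero mean and covariance $W\succ0$. In statements about the $\eta$-th moment, $\E|w_k|^\eta<\infty$.
\end{assumption}

Positivity of $W$ is used only in the converse statements.

\subsection{Wireless Communication Model}

The controller sends $u_k\in\R^{N_t}$, and the actuator receives $\tilde u_k=\delta_kH_ku_k+v_k$. Here $\delta_k\in\{0,1\}$ indicates access, $H_k\in\R^{N_r\times N_t}$ is the fading matrix, and $v_k\sim\mathcal N(0,I)$ is i.i.d.

\begin{assumption}\label{as:chan}
\emph{(Channel)} The pairs $(\delta_k,H_k)$ are i.i.d.\ with an arbitrary known law. The sequences $\{(\delta_k,H_k)\}$, $\{v_k\}$ and $\{w_k\}$ are independent.
\end{assumption}

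Put $G_k=\delta_kBH_k$ and $n_k=Bv_k+w_k$, so that
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+G_ku_k+n_k .
\end{equation}
We drop the index $k$ for a generic sample. Assumptions \ref{as:plant} and \ref{as:chan} hold throughout.

\subsection{Optimal Control Formulation}

A policy chooses $u_k$ from the states and channel pairs up to and including slot $k$. It may be nonlinear and randomized.

\begin{problem}\label{prob}
\textsl{(Average-Cost Control)} Given $Q,R,M\succ0$, minimize over all policies
\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}\E\big[x_k^TQx_k+u_k^TRu_k+\tilde u_k^TM\tilde u_k\big].
\]
\end{problem}

The associated nonlinear matrix equation (NME) of \cite{cailau} is $P=\mathcal R(P)$, where
\begin{equation}\label{eq:nme}
x^T\mathcal R(P)x=x^TQx+\E\min_u\big[u^T(R+\delta H^TMH)u+(Ax+Gu)^TP(Ax+Gu)\big].
\end{equation}
A finite quadratic cost gives only weak control of the tails of the state, so we consider higher moments as well.

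\begin{definitn}
\textsl{(Moment Stabilizability)} The system is \emph{$\eta$-stabilizable} if some policy achieves $\sup_k\E\big[|x_k|^\eta+|u_k|^\eta+|\tilde u_k|^\eta\big]<\infty$.
\end{definitn}

\section{Existence Conditions}

We first reduce stabilizability to a single growth rate. We then bound that rate from both sides.

\subsection{Optimal Growth Rate}

For $\eta\ge1$, let $\mathcal K$ be the set of $\eta$-th powers of seminorms on $\R^S$. Call $\Phi\in\mathcal K$ \emph{definite} if it comes from a norm. Define
\begin{equation}\label{eq:rho}
(\T\Phi)(x)=\E\inf_u\Phi(Ax+Gu),\qquad
\rho_\eta=\inf\{r>0:\ \T\Phi\le r\Phi\text{ for some definite }\Phi\in\mathcal K\}.
\end{equation}
The rate $\rho_\eta$ does not depend on the state coordinates.

\begin{lemma}\label{lem:rate}
\textsl{(Growth Rate and Stabilizability)} For $\eta\ge2$, the system is $\eta$-stabilizable if and only if $\rho_\eta<1$. Moreover, the following are equivalent: $\rho_2<1$; Problem \ref{prob} has finite cost; the NME has a positive definite solution. That solution $P$ is then unique, and
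\begin{equation}\label{eq:opt}
u_k=-(R+\delta_kH_k^TMH_k+G_k^TPG_k)^{-1}G_k^TPAx_k
\end{equation}
is optimal for Problem \ref{prob}.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:rate}.
\end{IEEEproof}

Let $\Pi$ be the orthogonal projector onto $\ran G$. For $\Phi=|\cdot|^2$,
\begin{equation}\label{eq:eucl}
(\T\Phi)(x)=x^TA^T(I-\E\Pi)Ax .
\end{equation}
The norm condition of \cite[Theorem 5]{cailau} is $A^T(I-\E\Pi)A\prec I$. It thus tries one particular norm in \eqref{eq:rho}. The results below take all norms into account.

\subsection{The Mean-Rank Test}

\begin{definitn}
\textsl{(Modal Subspaces and Modal Ranks)} A \emph{modal subspace} is a nonzero subspace $\W\subseteq\R^S$ with $A^T\W\subseteq\W$. Let $\Lambda(\W)$ be the list of eigenvalues of $A^T$ on $\W$. Call $\W$ \emph{unstable} if all of them have modulus at least one. For any subspace $\W$, put
\[
\nu(\W)=\dim(G^T\W),\qquad \bar\nu(\W)=\E\,\nu(\W).
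\]
\end{definitn}

If the columns of $Z$ form a basis of a modal subspace $\W$, then $y=Z^Tx$ evolves as a system of its own. Its matrices are $A_\W$ and $G_\W=Z^TG$, where $Z^TA=A_\W Z^T$. We call it the \emph{quotient system}. The modal rank $\nu(\W)=\rank G_\W$ counts the directions in which the controller can move $y$ in one slot.

\begin{thm}\label{thm:suff}
\textsl{(Mean-Rank Test)} For every $\eta\ge2$,
\begin{equation}\label{eq:upper}
\rho_\eta\le\overline\rho_\eta:=\sup_{\W\text{ modal}}\ \frac{\dim\W-\bar\nu(\W)}{\sum_{\lambda\in\Lambda(\W)}|\lambda|^{-\eta}},
\end{equation}
where the ratio is zero if $0\in\Lambda(\W)$. The system is $\eta$-stabilizable if
\begin{equation}\label{eq:test}
\sum_{\lambda\in\Lambda(\W)}\big(1-|\lambda|^{-\eta}\big)<\bar\nu(\W)\qquad\text{for every unstable modal subspace }\W .
\end{equation}
In particular, \eqref{eq:test} with $\eta=2$ implies that the NME has a unique positive definite solution.
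\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:suff}.
\end{IEEEproof}

The test needs no density, symmetry or moment assumption on the fading, and no controllability in any single slot. If $A$ has distinct eigenvalues, \eqref{eq:test} is a finite list of inequalities. If $H$ has a density and is independent of $\delta$, then, with $p=\Pr(\delta=1)$,
\begin{equation}\label{eq:dens}
\bar\nu(\W)=p\min\{N_t,\dim B^T\W\}.
\end{equation}
The test is therefore the same for Rayleigh, Rician and nondegenerate correlated fading.

For $\eta>2$, we have to work with non-Euclidean norms in \eqref{eq:rho}, and the resulting feedback may be nonlinear. The following inequality makes this possible without any loss that depends on the dimension.

\begin{lemma}\label{lem:eig}
\textsl{(Eigenvalue Inequality)} Let $T$ be a linear operator on a finite-dimensional real normed space $X$, and let $\eta\ge2$. Let $q$ be a random seminorm on $X$ such that
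\[
q(y)\le\|y\|\quad\text{and}\quad \|Ty\|^\eta\le\E\,q(y)^\eta\qquad\text{for all }y\in X .
\]
Then the complex eigenvalues of $T$ satisfy $\sum_i|\lambda_i(T)|^\eta\le\E\rank q$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:eig}.
\end{IEEEproof}

For $\eta=2$ and Euclidean norms, this is Schur's inequality. For seminorms of rank at most one, it is the theorem of Johnson, K\"onig, Maurey and Retherford on $\eta$-summing operators \cite{jkmr}. Our proof combines Pietsch's Weyl-number argument \cite{pietsch} with the tensor power technique used in that theory \cite{konig}.

The range $\eta\ge2$ in Theorem \ref{thm:suff} cannot be extended. Take $A=aI$ with $a\ne0$, and a standard Gaussian $G$ with $N_t<S$. Put $\beta=|(I-\Pi)e_1|^2\in(0,1)$. By rotational symmetry, $\T|\cdot|^\eta=|a|^\eta\E[\beta^{\eta/2}]\,|\cdot|^\eta$, so $\rho_\eta=|a|^\eta\E[\beta^{\eta/2}]$ by Lemma \ref{lem:basic}(a) in Appendix \ref{app:rate}. For $1\le\eta<2$, this exceeds $|a|^\eta\E\beta=\overline\rho_\eta$.

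\subsection{Necessary Condition and Critical Access Probability}

\begin{thm}\label{thm:nec}
\textsl{(Determinant Condition)} We have
\begin{equation}\label{eq:lower}
\rho_2\ge\underline\rho_2:=\sup_{\W\text{ modal}}\Big[\prod_{\lambda\in\Lambda(\W)}|\lambda|^2\prod_{i=1}^{\dim\W}\Pr\big(\nu(\W)<i\big)\Big]^{1/\dim\W}.
\end{equation}
Equality holds if $\ran G$ almost surely belongs to a fixed chain of nested subspaces.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:nec}.
\end{IEEEproof}

Now suppose that $\delta$ is independent of $H$, with $p=\Pr(\delta=1)$, and that $A$ has an eigenvalue of modulus at least one. Put $\bar\nu_1(\W)=\E\dim(H^TB^T\W)$. If $\bar\nu_1$ vanishes on an unstable modal subspace, then $\rho_2\ge1$ for every $p$ by Theorem \ref{thm:nec}. Otherwise, define
\begin{equation}\label{eq:gamma}
\gamma=\sup_{\W\text{ unstable modal}}\ \frac{\sum_{\lambda\in\Lambda(\W)}\log|\lambda|^2}{\bar\nu_1(\W)} .
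\end{equation}
This number is finite, because $\bar\nu_1$ is lower semicontinuous and the unstable modal subspaces of each dimension form a compact set.

\begin{cor}\label{cor:pc}
\textsl{(Critical Access Probability)} In this setting:
\begin{itemize}
\item[(a)] For $\eta\ge2$, the system is $\eta$-stabilizable if $p>\eta\gamma/2$.
\item[(b)] Problem \ref{prob} has infinite cost if $p<1-e^{-\gamma}$.
\item[(c)] If $\ran(BH)$ is almost surely constant, then Problem \ref{prob} has finite cost if and only if $p>1-e^{-\gamma}$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
See Appendix \ref{app:nec}.
\end{IEEEproof}

Part (c) covers every fading density with $N_t\ge\rank B$. It also covers the packet-drop channel $H=I$. In both cases, the critical probability is
\begin{equation}\label{eq:mare}
p_c=1-\min_{\W\text{ unstable modal}}|\det A_\W|^{-2/\dim B^T\W}.
\end{equation}
For invertible and rank-one $B$, this reduces to the two values in \cite{sinopoli,schenato}.

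Parts (a) and (b) match when slots are short. Let $A=e^{hA_c}$ and $B=\int_0^he^{sA_c}ds\,B_c$ come from sampling a continuous-time plant with period $h$, and keep the law of $H$ fixed. For small $h$, the matrices $A^T$ and $A_c^T$ have the same invariant subspaces. The transpose of $\int_0^he^{sA_c}ds$ maps each of them onto itself. Hence $\gamma=h\gamma_c$, where
\[
\gamma_c=\sup_\W\frac{2\Tr(A_c^T|_\W)}{\E\dim(H^TB_c^T\W)}
\]
and $\W$ ranges over the nonzero invariant subspaces of $A_c^T$ with spectrum in the closed right half-plane. The critical access probability is therefore $h\gamma_c+O(h^2)$. Thus, for every such plant and fading law, the limiting number of channel accesses needed per unit time is exactly $\gamma_c$.

\section{Sharpness of the Conditions}

We show that the bounds are optimal, first by varying the channel and then by varying the plant.

\subsection{The Worst Channel with Given Modal Ranks}

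Suppose that $A$ has distinct eigenvalues. An invertible matrix $D$ that commutes with $A$ is then a polynomial in $A$. So $DG$ has the same rank as $G$ on every modal subspace. If $B$ is invertible, replacing $G$ by $DG$ changes only the law of $H$.

\begin{thm}\label{thm:law}
\textsl{(Optimality for Every Moment)} Let $A$ have distinct nonzero real eigenvalues, let $\eta\ge2$, and let $G$ have any law. Consider the channels $DG$, where $D$ is a random invertible matrix that commutes with $A$ and is independent of $G$. The supremum of $\rho_\eta$ over these channels equals $\overline\rho_\eta$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:law}.
\end{IEEEproof}

In particular, if one inequality in \eqref{eq:test} is strictly reversed, then some channel with the same joint law of modal ranks is not $\eta$-stabilizable.

\subsection{Exact Spectral Regions of a Given Channel}

Fix the law of $G$, and put
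\[
\phi_j=\min_{\dim\W=j}\bar\nu(\W),\qquad \pi_i=\Pr(\rank G<i).
\]
The minimum is over all $j$-dimensional subspaces of $\R^S$. It is attained, by lower semicontinuity.

\begin{thm}\label{thm:plant}
\textsl{(Worst and Best Plants with a Given Spectrum)} Let $\lambda_1,\dots,\lambda_S$ be real with $|\lambda_1|\ge\dots\ge|\lambda_S|>0$. As $A$ ranges over the real matrices with these eigenvalues,
\begin{align}
\max_A\rho_2&=\max_{1\le j\le S}\frac{j-\phi_j}{\sum_{i\le j}\lambda_i^{-2}},\label{eq:max}\\
\inf_A\rho_2&=\max_{1\le j\le S}\Big(\prod_{i\le j}\lambda_i^2\pi_i\Big)^{1/j}.\label{eq:inf}
\end{align}
Hence Problem \ref{prob} has finite cost for every such $A$ if and only if $\sum_{i\le j}(1-\lambda_i^{-2})<\phi_j$ for all $j$. It has finite cost for some such $A$ if and only if $\prod_{i\le j}\lambda_i^2\pi_i<1$ for all $j$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:plant}.
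\end{IEEEproof}

\begin{cor}\label{cor:dens}
\textsl{(Fading with a Density)} Let $H$ have a density and be independent of $\delta$, let $p>0$, and let $\rank B=S$. For a spectrum as in Theorem \ref{thm:plant}, the cost is finite for every $A$ if and only if
\begin{equation}\label{eq:all}
(1-p)\lambda_1^2<1\quad\text{and}\quad\sum_i(1-\lambda_i^{-2})_+<pN_t .
\end{equation}
It is finite for some $A$ if and only if
\[
(1-p)\lambda_1^2<1\quad\text{and}\quad(1-p)^{N_t}\prod_i\max(1,\lambda_i^2)<1 .
\]
If $B=I$ and $H$ has i.i.d.\ standard Gaussian entries, then every symmetric $A$ with this spectrum attains \eqref{eq:max}. For such plants, \eqref{eq:all} is necessary and sufficient.
\end{cor}
\begin{IEEEproof}
See Appendix \ref{app:plant}.
\end{IEEEproof}

With $N_t=p=1$, the last statement is the setting solved in \cite{arya}. The corollary shows that the threshold for that setting remains sufficient for every fading density and every choice of eigenvectors.

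\section{Examples}\label{sec:ex}

In all examples, $\delta$ is independent of $H$. The numbers come from the formulas above.

\subsection{Almost Sure Controllability Is Not Sufficient}

Let $A=\diag(2,3,4)$, $B=I$, $N_t=1$ and $p=1$, with standard Gaussian fading. The pair $(A,G_k)$ is almost surely controllable, and condition (a.3) of \cite[Lemma 2]{cailau} holds. But $\E\Pi=I/3$, so \eqref{eq:eucl} gives $\T|\cdot|^2\ge\frac83|\cdot|^2$. The NME therefore has no solution, contrary to the corresponding case of \cite[Theorem 5]{cailau}. Corollary \ref{cor:dens} gives the exact rate $\rho_2=144/25$.

\subsection{A Plant That Is Never Controllable}

Keep $B=I$ and $N_t=p=1$, and take $A=\diag(2,1.02,1.02)$. Because of the repeated eigenvalue, $(A,G_k)$ is uncontrollable in every slot. The norm condition of \cite{cailau} fails under Gaussian fading. However,
\[
(1-2^{-3})+2(1-1.02^{-3})<0.991 .
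\]
By Theorem \ref{thm:suff} and \eqref{eq:dens}, even the third moment can be kept bounded, for every fading density.

\subsection{Critical Access Probabilities}

Let $A=\diag(1.2,1.25,1.3)$, and let any two rows of $B\in\R^{3\times2}$ be independent. Over a packet-drop channel, the bounds of \cite{sinopoli,schenato} place $p_c$ between $0.408$ and $0.738$. Formula \eqref{eq:mare} gives $p_c=1-1/1.95\approx0.487$.

Next let $S=20$, $B=I$ and $N_t=4$, and let all eigenvalues of $A$ have modulus $1.005$. Theorem \ref{thm:suff} and Corollary \ref{cor:pc}(b) give $0.0486<p_c<0.0497$. This holds for every fading density, and for every choice of eigenvectors and Jordan structure.

\section{Conclusion}

For an i.i.d.\ fading channel observed by the controller, comparing mean ranks with the demands $1-|\lambda|^{-\eta}$ gives a sufficient condition for stabilizing any moment of order $\eta\ge2$. Together with the determinant condition, it gives exact mean-square answers for nonfading ranges, in the fast-sampling limit, and for the worst and best plants with a given nonzero real spectrum. Sharp tests for moments below two and for temporally correlated fading are not obtained here.

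\appendix

\subsection{Proof of Lemma \ref{lem:rate}}\label{app:rate}

The set $\mathcal K$ is closed under sums and finite pointwise limits. The map $\T$ sends $\mathcal K$ into itself by Minkowski's inequality, and it is monotone and positively homogeneous. For $\eta=2$, it preserves quadratic forms. Part (b) of the next lemma is a vanishing-discount construction, as in nonlinear Perron--Frobenius theory \cite{lemmens}.

\begin{lemma}\label{lem:basic}
Let $\eta\ge1$.
\begin{itemize}
\item[(a)] If $0\ne\Psi\in\mathcal K$ and $\T\Psi\ge r\Psi$, then $\rho_\eta\ge r$.
\item[(b)] If $\rho_\eta>0$, there is $0\ne\Psi\in\mathcal K$ with $\T\Psi\ge\rho_\eta\Psi$.
\item[(c)] For $\eta=2$, quadratic forms suffice both in \eqref{eq:rho} and in (b).
\item[(d)] The rate of a quotient system is at most $\rho_\eta$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Let $\Phi$ be definite with $\T\Phi\le r'\Phi$, and let $c>0$ be the least constant with $\Psi\le c\Phi$. Then $r\Psi\le\T\Psi\le cr'\Phi$, so $r'\ge r$.

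(b) Fix $r>\rho_\eta$, and iterate $\Phi_{k+1}=|\cdot|^\eta+r^{-1}\T\Phi_k$ from $\Phi_0=0$. The iterates increase. They are bounded by a large multiple of any definite $\Phi$ that satisfies $\T\Phi\le r'\Phi$ with $r'<r$. Their limit $\Phi^r$ is definite, and convergence is uniform on the unit sphere by Dini's theorem. So for each $\epsilon>0$, we eventually have $(1-\epsilon)\Phi^r\le\Phi_k\le\Phi^r$. Therefore
\begin{equation}\label{eq:disc}
\Phi^r=|\cdot|^\eta+r^{-1}\T\Phi^r .
\end{equation}
Put $m_r=\max_{|x|=1}\Phi^r(x)$. By \eqref{eq:disc}, $\T\Phi^r\le r(1-1/m_r)\Phi^r$. Thus $\rho_\eta\le r(1-1/m_r)$, and $m_r\to\infty$ as $r\downarrow\rho_\eta>0$.

The seminorms $(\Phi^r/m_r)^{1/\eta}$ are $1$-Lipschitz. Along a subsequence, $\Phi^r/m_r$ therefore converges locally uniformly to a nonzero $\Psi\in\mathcal K$. For each $G$ and $x$,
\[
\limsup\ \inf_u\Phi^r(Ax+Gu)/m_r\le\inf_u\Psi(Ax+Gu),
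\]
and all these quantities are at most $|Ax|^\eta$. Divide \eqref{eq:disc} by $m_r$ and apply the reverse Fatou lemma. This gives $\T\Psi\ge\rho_\eta\Psi$.

(c) For $\eta=2$, all of $\Phi_k$, $\Phi^r$ and $\Psi$ are quadratic forms, and $\T\Phi^r\le r\Phi^r$.

(d) Let $\Phi$ be definite with $\T\Phi\le r\Phi$, and put $\Phi'(y)=\min\{\Phi(x):Z^Tx=y\}$. For a minimizing $x$, we have $\Phi'(A_\W y+G_\W u)\le\Phi(Ax+Gu)$ for all $u$. So $\Phi'$ satisfies the same inequality in the quotient system.
\end{IEEEproof}

\emph{Sufficiency.} Let $\Phi$ be definite with $\T\Phi\le r\Phi$ and $r<1$. For $\epsilon>0$, let the controller choose the unique minimizer of
\[
\Phi(Ax_k+G_ku)+\epsilon\big(|u|^\eta+|\delta_kH_ku|^\eta\big).
\]
As a function of the state, the expected minimum lies in $\mathcal K$ and decreases to $\T\Phi$ as $\epsilon\downarrow0$. By Dini's theorem, it is at most $r_1\Phi$ for some $\epsilon>0$ and $r_1<1$. Minkowski's inequality gives
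\[
(\E\Phi(x_{k+1}))^{1/\eta}\le(r_1\E\Phi(x_k))^{1/\eta}+(\E\Phi(n_k))^{1/\eta}.
\]
So the state moments are bounded. Also $\epsilon\,\E[|u_k|^\eta+|\delta_kH_ku_k|^\eta]\le\E\Phi(x_k)$, so the input moments are bounded.

\emph{Necessity.} Let $\rho_\eta\ge1$, and take $\Psi$ from Lemma \ref{lem:basic}(b). Consider the polar set $\{\ell:|\ell^Tx|^\eta\le\Psi(x)\ \forall x\}$. For each $y$, some $\ell$ on its relative boundary satisfies $|\ell^Ty|^\eta=\Psi(y)$. That boundary is bounded away from zero and $W\succ0$, so $\E(\ell^Tn_k)^2\ge c$ for a constant $c>0$. Since $\eta\ge2$,
\[
\E\Psi(y+n_k)\ge\big(\E(\ell^Ty+\ell^Tn_k)^2\big)^{\eta/2}\ge\Psi(y)+c^{\eta/2}.
\]
The channel $G_k$ is independent of $x_k$. Under any policy, therefore,
\[
\E\Psi(x_{k+1})\ge\E(\T\Psi)(x_k)+c^{\eta/2}\ge\E\Psi(x_k)+c^{\eta/2}.
\]
Thus $\E|x_k|^\eta\to\infty$. For $\eta=2$, the average cost is infinite.

\emph{The NME.} A positive definite solution gives a quadratic $\Phi$ with $\T\Phi(x)\le\Phi(x)-x^TQx$, so $\rho_2<1$. Conversely, let $\rho_2<1$, and take $\Phi(x)=x^TP_0x$ with $P_0\succ0$, $\T\Phi\le r\Phi$ and $r<1$. As $c\to\infty$, $c^{-1}\mathcal R(cP_0)$ tends to the matrix of $\T\Phi$. So $\mathcal R(cP_0)\preceq cP_0$ for large $c$. The iterates $\mathcal R^k(0)$ then increase to a solution $P\succeq Q$.

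Let $P,P'$ be two solutions, and let $t$ be the least number with $P'\preceq tP$. If $t>1$, then \eqref{eq:nme} gives $P'\preceq\mathcal R(tP)\preceq tP-(t-1)Q$, which contradicts minimality. So $P'\preceq P$, and by symmetry $P'=P$.

Finally, put $\theta=\Tr(M+PW+B^TPB)$. By \eqref{eq:nme}, the expected cost of the first $K$ slots plus $\E x_K^TPx_K$ is at least $x_0^TPx_0+K\theta$, with equality under \eqref{eq:opt}. If a policy has finite average cost, then $\E|x_K|^2$ is bounded along a subsequence. So its average cost is at least $\theta$, and \eqref{eq:opt} is optimal.

\subsection{Proof of Lemma \ref{lem:eig}}\label{app:eig}

Put $d=\dim X$ and $\kappa=\E\rank q$.

\emph{Step 1: A determinant bound.} By John's theorem \cite{ball}, we can identify $X$ with $\R^d$ so that $\|y\|\le|y|$ and
\[
I=\sum_lc_l\ell_l\ell_l^T,\qquad c_l>0,\qquad\sum_lc_l=d,\qquad|\ell_l^Ty|\le\|y\|\quad\text{for all }y .
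\]
Choose an orthonormal basis successively, letting $e_i$ maximize $\|Te\|$ over Euclidean unit vectors $e$ orthogonal to $e_1,\dots,e_{i-1}$. The numbers $a_i=\|Te_i\|$ are nonincreasing.

Since $q\le|\cdot|$, the value $q(e_i)$ is at most the Euclidean distance from $e_i$ to $\ker q$. These distances are at most one, and their squares sum to $\rank q$. As $\eta\ge2$, we get $\sum_iq(e_i)^\eta\le\rank q$. Hence $\sum_ia_i^\eta\le\kappa$, and so $a_i\le(\kappa/i)^{1/\eta}$.

Let $E_i$ be the orthogonal projector onto the span of $e_i,\dots,e_d$. Then $\|TE_iy\|\le a_i|y|$, so the Frobenius norm satisfies
\[
\|TE_i\|_F^2=\sum_lc_l|E_iT^T\ell_l|^2\le d\,a_i^2 .
\]
The matrix $T-TE_i$ has rank less than $i$. By the Eckart--Young theorem, the singular values $s_1\ge\dots\ge s_d$ of $T$ obey $\sum_{m\ge i}s_m^2\le d\,a_i^2$. Taking $i=\lceil m/2\rceil$ gives
\[
s_m\le(2d/m)^{1/2}(2\kappa/m)^{1/\eta}\le(2d/m)(\kappa/d)^{1/\eta}.
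\]
Multiplying over $m$ and using $d!\ge(d/e)^d$, we obtain
\begin{equation}\label{eq:det}
|\det T|^{1/d}\le2e\,(\kappa/d)^{1/\eta}.
\end{equation}

\emph{Step 2: The inequality with a logarithmic loss.} Order the eigenvalues by decreasing modulus. By the real Schur form, for each $j$ there is an invariant subspace of dimension $j$ or $j+1$ on which all eigenvalues have modulus at least $|\lambda_j|$. Restriction to this subspace preserves the hypotheses and does not increase $\rank q$. So \eqref{eq:det} gives $|\lambda_j|^\eta\le(2e)^\eta\kappa/j$, and
\begin{equation}\label{eq:log}
\sum_j|\lambda_j|^\eta\le(2e)^\eta(1+\log d)\,\kappa .
\end{equation}

\emph{Step 3: Tensor powers.} For a seminorm $q$, let $q^\circ=\{\ell\in X^*:|\ell(y)|\le q(y)\ \forall y\}$. This set spans a space of dimension $\rank q$, and $q(y)=\max_{\ell\in q^\circ}\ell(y)$. For seminorms $q$ on $X$ and $q'$ on $X'$, define
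\[
(q\otimes q')(z)=\max_{\ell\in q^\circ,\ \ell'\in q'^\circ}(\ell\otimes\ell')(z),\qquad z\in X\otimes X'.
\]
This seminorm has rank $\rank q\cdot\rank q'$, and it is monotone in $q$ and $q'$.

Suppose that $(X,T,q)$ and $(X',T',q')$ satisfy the hypotheses, with $q$ and $q'$ independent. Give $X\otimes X'$ the tensor product of the two norms, which dominates $q\otimes q'$. Fix $z$, take $\ell'$ in the dual unit ball of $X'$, and put $y=(I\otimes\ell'T')z\in X$. For fixed $q$ and every $\ell\in q^\circ$,
\[
|\ell(y)|^\eta\le\|T'(\ell\otimes I)z\|^\eta\le\E_{q'}\,q'\big((\ell\otimes I)z\big)^\eta\le\E_{q'}(q\otimes q')(z)^\eta .
\]
Maximizing over $\ell$ and averaging over $q$ gives $\|Ty\|^\eta\le\E\,q(y)^\eta\le\E(q\otimes q')(z)^\eta$. The maximum of $\|Ty\|$ over $\ell'$ is $\|(T\otimes T')z\|$. So $(X\otimes X',T\otimes T',q\otimes q')$ also satisfies the hypotheses.

We may therefore apply \eqref{eq:log} to $T^{\otimes n}$, with $n$ independent copies of $q$. The eigenvalues of $T^{\otimes n}$ are all $n$-fold products of eigenvalues of $T$. Thus
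\[
\Big(\sum_j|\lambda_j|^\eta\Big)^n\le(2e)^\eta(1+n\log d)\,\kappa^n .
\]
Take $n$-th roots and let $n\to\infty$.

\subsection{Proof of Theorem \ref{thm:suff}}\label{app:suff}

We may assume $\rho_\eta>0$. Take $\Psi$ from Lemma \ref{lem:basic}(b), and let $\mathcal N$ be its kernel. Since $\rho_\eta\Psi(x)\le(\T\Psi)(x)\le\Psi(Ax)$, the preimage of $\mathcal N$ under $A$ is contained in $\mathcal N$. That preimage has dimension at least $\dim\mathcal N$, so it equals $\mathcal N$. Hence $\W=\mathcal N^\perp$ is modal and $A_\W$ is invertible.

Put $d=\dim\W$, and write $\Psi(x)=\|Z^Tx\|^\eta$ for a norm on $\R^d$. With distance measured in this norm, the inequality $\T\Psi\ge\rho_\eta\Psi$ becomes
\begin{equation}\label{eq:crit}
\rho_\eta\|A_\W^{-1}y\|^\eta\le\E\dist(y,\ran G_\W)^\eta\qquad\text{for all }y\in\R^d .
\end{equation}
The seminorm $q(y)=\dist(y,\ran G_\W)$ is at most $\|y\|$ and has rank $d-\nu(\W)$. Lemma \ref{lem:eig}, applied to $T=\rho_\eta^{1/\eta}A_\W^{-1}$, gives
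\begin{equation}\label{eq:key}
\rho_\eta\sum_{\lambda\in\Lambda(\W)}|\lambda|^{-\eta}\le d-\bar\nu(\W).
\end{equation}
This proves \eqref{eq:upper}.

If $\rho_\eta\ge1$, then \eqref{eq:crit} shows that $A_\W^{-1}$ is a contraction, so $\W$ is unstable. In that case \eqref{eq:key} contradicts \eqref{eq:test}. Thus \eqref{eq:test} implies $\rho_\eta<1$, and Lemma \ref{lem:rate} completes the proof.

\subsection{Proof of Theorem \ref{thm:nec} and Corollary \ref{cor:pc}}\label{app:nec}

Fix a modal subspace $\W$ of dimension $d$, and let $r>\rho_2$. By Lemma \ref{lem:basic}(c), (d) and \eqref{eq:eucl}, the quotient system has coordinates in which
\[
A_\W^T(I-\E\Pi_\W)A_\W\preceq rI .
\]
Here $\Pi_\W$ is the orthogonal projector onto $\ran G_\W$ in those coordinates. Hence $(\det A_\W)^2\det(I-\E\Pi_\W)\le r^d$.

Let $t_1\ge\dots\ge t_d$ be the eigenvalues of $\E\Pi_\W$. Every orthogonal projector $E$ of rank $l$ satisfies $\Tr(E\Pi_\W)\le\min\{l,\nu(\W)\}$. Therefore
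\[
\sum_{i\le l}t_i\le\sum_{i\le l}\Pr(\nu(\W)\ge i),
\]
with equality for $l=d$. So the vector $(1-t_i)_i$ is majorized by $(\Pr(\nu(\W)<i))_i$. The product of nonnegative coordinates is Schur-concave, which gives
\begin{equation}\label{eq:schur}
\det(I-\E\Pi_\W)\ge\prod_{i\le d}\Pr(\nu(\W)<i).
\end{equation}
Letting $r\downarrow\rho_2$ proves \eqref{eq:lower}.

Now suppose that the ranges are nested and $\rho_2>0$. Take the subspace $\W$ of Appendix \ref{app:suff} with $\Psi$ quadratic, and choose coordinates in which its norm is Euclidean. Then $A_\W^T(I-\E\Pi_\W)A_\W\succeq\rho_2I$. The ranges of $G_\W$ are also nested. In an orthonormal basis adapted to their chain, $\E\Pi_\W=\diag(\Pr(\nu(\W)\ge i))$, so \eqref{eq:schur} is an equality. Taking determinants gives $\rho_2\le\underline\rho_2$. This proves Theorem \ref{thm:nec}.

For Corollary \ref{cor:pc}(a), use $\bar\nu=p\bar\nu_1$ and $1-|\lambda|^{-\eta}\le\eta\log|\lambda|$ in \eqref{eq:test}.

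For (b), put $b_i=\Pr(\dim H^TB^T\W\ge i)$, so that $\sum_ib_i=\bar\nu_1(\W)$. By Bernoulli's inequality, $\Pr(\nu(\W)<i)=1-pb_i\ge(1-p)^{b_i}$. The bracket in \eqref{eq:lower} is therefore at least
\begin{equation}\label{eq:br}
(\det A_\W)^2(1-p)^{\bar\nu_1(\W)} .
\end{equation}
If $p<1-e^{-\gamma}$, this exceeds one for some $\W$.

For (c), the ranges of $G$ are nested, and the bracket equals \eqref{eq:br}, with $0^0=1$. It takes finitely many values. So $\rho_2<1$ if and only if \eqref{eq:br} is less than one for all modal $\W$. This is automatic if $\W$ has only stable eigenvalues. Otherwise, replacing $\W$ by its unstable part does not decrease \eqref{eq:br}. The condition is thus equivalent to $p>1-e^{-\gamma}$.

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}

We use an elementary fact, here and in Appendix \ref{app:plant}. For a matrix $C$ with $d$ rows, call $l$ a \emph{pivot} if row $l$ is not in the span of the earlier rows. By the column echelon form, $\ran C$ has a basis whose first nonzero entries occur exactly at the pivots. Hence, in the Grassmannian,
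\begin{equation}\label{eq:pivot}
\ran\big(\diag(\epsilon,\epsilon^2,\dots,\epsilon^d)\,C\big)\to\operatorname{span}\{e_l:l\text{ is a pivot}\}\qquad\text{as }\epsilon\downarrow0 .
\end{equation}

By Theorem \ref{thm:suff}, the supremum is at most $r:=\overline\rho_\eta$. For the reverse inequality, diagonalize $A$. The modal subspaces are then the coordinate subspaces. For an index set $L$, let $f(L)$ be the mean rank of the rows of $G$ indexed by $L$. This function is submodular. Let $J$ be an index set attaining \eqref{eq:upper}, and put $\tau_i=1-r|\lambda_i|^{-\eta}$ for $i\in J$. By the definition of $r$,
\[
\sum_{i\in L}\tau_i\le f(L)\quad\text{for }L\subseteq J,\qquad\sum_{i\in J}\tau_i=f(J).
\]
Edmonds' theorem \cite{edmonds} states that every such vector is a convex combination of the vectors $v^\sigma$, where $\sigma$ is an ordering of $J$ and
\[
v^\sigma_{\sigma(l)}=f(\{\sigma(1),\dots,\sigma(l)\})-f(\{\sigma(1),\dots,\sigma(l-1)\}).
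\]
Note that $v^\sigma_i$ is the probability that row $i$ is a pivot when the rows in $J$ are taken in the order $\sigma$.

Draw $\sigma$ independently of $G$ so that $\E v^\sigma=\tau$. Let $D$ be diagonal, with entry $\epsilon^l$ at position $\sigma(l)$ and entry one outside $J$. By \eqref{eq:pivot}, the range of the quotient channel on $J$ converges to a random coordinate subspace. That subspace contains $e_i$ with probability $\tau_i$.

Take $\Phi(y)=\sum_{i\in J}|y_i|^\eta$. In the quotient system, dominated convergence gives
\[
(\T\Phi)(y)\to\sum_{i\in J}(1-\tau_i)|\lambda_iy_i|^\eta=r\,\Phi(y)\qquad\text{as }\epsilon\downarrow0 .
\]
The seminorms $(\T\Phi)^{1/\eta}$ have a common Lipschitz constant, so the convergence is uniform on the unit sphere. Lemma \ref{lem:basic}(a) and (d) now give $\liminf_{\epsilon\downarrow0}\rho_\eta\ge r$.

\subsection{Proof of Theorem \ref{thm:plant} and Corollary \ref{cor:dens}}\label{app:plant}

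\emph{Proof of \eqref{eq:max}.} Let $r$ be the right side. Theorem \ref{thm:suff} gives $\rho_2\le r$ for every $A$. To attain this value, let $j$ be the smallest maximizing index. Choose $\W$ of dimension $j$ with $\bar\nu(\W)=\phi_j$ and basis matrix $Z$, and put $C=Z^TG$. The numbers $\tau_i=1-r\lambda_i^{-2}$, $i\le j$, are nonincreasing. By the choice of $j$,
\begin{equation}\label{eq:strict}
\sum_{i\le j}\tau_i=\E\rank C,\qquad\sum_{i\le l}\tau_i<\phi_l\le\E\dim(C^T\mathcal U)
\end{equation}
for every subspace $\mathcal U\subset\R^j$ of dimension $1\le l<j$.

We claim that some invertible $g$ makes the mean orthogonal projector onto $\ran(gC)$ equal to $\diag(\tau)$. This is a form of operator scaling with specified marginals \cite{franks}; we prove it here for general laws. Let the columns of $U$ be an orthonormal basis of $\ran C$. For upper triangular $g$ with positive diagonal, define
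\[
F(g)=\E\log\det(U^Tg^TgU)-\sum_i\tau_i\log g_{ii}^2,
\]
where an empty determinant equals one. By \eqref{eq:strict}, $F$ is invariant under positive scaling. We normalize the singular values of $g$ so that $s_1\ge\dots\ge s_j=1$.

Weyl's inequality gives $g_{11}\cdots g_{ll}\le s_1\cdots s_l$, with equality for $l=j$. Since $\tau$ is nonincreasing, summation by parts yields
\begin{equation}\label{eq:weyl}
\sum_i\tau_i\log g_{ii}^2\le\sum_i\tau_i\log s_i^2=\sum_{l<j}\Big(\sum_{i\le l}\tau_i\Big)\log\frac{s_l^2}{s_{l+1}^2}.
\end{equation}

Consider any sequence of such matrices with $s_1\to\infty$. Pass to a subsequence along which the matrix $O$ of right singular vectors converges to $O_*$, and $\log(s_l^2/s_{l+1}^2)/\log s_1^2\to a_l$ for each $l<j$. Then $a_l\ge0$ and $\sum_la_l=1$. Let $\mathcal U_l$ be the span of the first $l$ columns of $O_*$.

For a given $U$, let $L$ be the set of pivots of $O_*^TU$. Exactly $\dim(C^T\mathcal U_l)$ elements of $L$ are at most $l$. With $O_L$ denoting the columns indexed by $L$, the Cauchy--Binet formula gives
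\[
\det(U^Tg^TgU)\ge\det(O_L^TU)^2\prod_{i\in L}s_i^2 .
\]
The determinant on the right has a nonzero limit. The left side is at least one, so Fatou's lemma applies to its logarithm. Together with \eqref{eq:weyl} and \eqref{eq:strict}, this gives
\[
\liminf\frac{F(g)}{\log s_1^2}\ge\sum_{l<j}a_l\Big(\E\dim(C^T\mathcal U_l)-\sum_{i\le l}\tau_i\Big)>0 .
\]
Thus $F\to\infty$ as $s_1\to\infty$, and $F$ attains its minimum at some $g$.

Let $\bar\Pi$ be the mean projector onto $\ran(gC)$. For upper triangular $Y$, the derivative of $F((I+tY)g)$ at $t=0$ is $2\Tr\big(Y(\bar\Pi-\diag\tau)\big)$. It vanishes for all such $Y$, and $\bar\Pi$ is symmetric. So $\bar\Pi=\diag(\tau)$, as claimed.

Choose $A$ so that $\W$ is modal with $A_\W=g^{-1}\diag(\lambda_1,\dots,\lambda_j)g$, and place the other eigenvalues on a complement. In the quotient system, $\Phi(y)=|gy|^2$ satisfies $\T\Phi=r\Phi$, by \eqref{eq:eucl} and the identity $\lambda_i^2(1-\tau_i)=r$. Lemma \ref{lem:basic} gives $\rho_2\ge r$.

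\emph{Proof of \eqref{eq:inf}.} For each $j$, every $A$ has a modal subspace with eigenvalues $\lambda_1,\dots,\lambda_j$. Since $\nu(\W)\le\rank G$, Theorem \ref{thm:nec} gives the lower bound.

Conversely, let $r$ exceed the right side of \eqref{eq:inf}. Choose $\beta>0$ with $\prod_{i\le j}\lambda_i^2(\pi_i+\beta)\le r^j$ for all $j$. For fixed $G$ and almost every orthogonal $O$, the pivots of $O^TG$ are $1,\dots,\rank G$. By Fubini's theorem, one $O$ has this property for almost every $G$. Put $g=\diag(\epsilon,\dots,\epsilon^S)O^T$. By \eqref{eq:pivot}, for small $\epsilon$ the mean projector $\bar\Pi$ onto $\ran(gG)$ satisfies $I-\bar\Pi\preceq\diag(\pi_i+\beta)$.

The numbers $s_i=(r/(\pi_i+\beta))^{1/2}$ are nonincreasing, and $\prod_{i\le j}|\lambda_i|\le\prod_{i\le j}s_i$ for all $j$. Decrease $s_S$ until equality holds for $j=S$. Horn's converse to Weyl's inequalities \cite[Sec.~3.6]{hj} then gives a real matrix $\tilde A$ with the real eigenvalues $\lambda_i$ and singular values $s_i$. After an orthogonal conjugation, $\tilde A=\diag(s)O'$ with $O'$ orthogonal. Then $\tilde A^T(I-\bar\Pi)\tilde A\preceq rI$, so $A=g^{-1}\tilde Ag$ has $\rho_2\le r$. This proves \eqref{eq:inf}. The two equivalences in Theorem \ref{thm:plant} follow from Lemma \ref{lem:rate}.

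\emph{Proof of Corollary \ref{cor:dens}.} Here $\phi_j=p\min(j,N_t)$. Also $\pi_i=1-p$ for $i\le N_t$, and $\pi_i=1$ otherwise. In each family of inequalities in Theorem \ref{thm:plant}, those with $j\le N_t$ follow from the one with $j=1$. Given that inequality, the remaining ones are equivalent to the stated sum or product condition.

Finally, let $A$ be symmetric, $B=I$, and $H$ standard Gaussian. In the proof of \eqref{eq:max}, let $Z$ consist of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$, and minimize $F$ over diagonal $g$ only. The diagonal of $\bar\Pi$ then equals $\tau$. Its other entries vanish, because the law of $C$ is invariant under sign changes of rows. Since $g$ commutes with $\diag(\lambda_1,\dots,\lambda_j)$, the given $A$ attains \eqref{eq:max}.

\end{document}
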